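# Event-Triggered Decentralized Federated Learning over Time-Varying Networks in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated learning (FL) replaces the server by averaging over device-to-device (D2D) links. On a fixed network of $m$ devices, averaging takes $O(m)$ iterations. On time-varying networks the known guarantees with short messages are quadratic or nearly so, although a single message crosses the network in linear time. We close this gap up to a factor $m^\epsilon$. For every $\epsilon>0$ and every $B$-connected graph sequence of maximum degree $\Delta$, our randomized method delivers every device's value to every other device in $O(B\Delta m^{1+\epsilon})$ iterations, using messages of $O(m^\epsilon)$ words. The factor $\Delta$ disappears if an iteration allows a constant number of exchanges. The graphs may change arbitrarily, as long as they do not depend on the devices' random choices. Consequently, smooth strongly convex learning reaches error $\delta$ in $O(B\Delta m^{1+\epsilon}\sqrt\kappa\log(1/\delta)+\sigma^2/(m\mu\delta))$ iterations, with no bound on data heterogeneity. The method alternates event-triggered exchanges with network coding, and each extends the range of the other.

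## I. Introduction

Federated learning trains a model on data that stays on the devices that collected it [2]. When no server is available, the devices aggregate their updates over whichever D2D links are present. Mobility and limited resources make these links come and go.

Zehtabi, Hosseinalipour and Brinton [1] study this setting with event-triggered communication. They show that their information flow graph is $B$-connected, meaning that the links of any $B$ consecutive iterations connect the network. From this they derive an $O(\ln k/\sqrt k)$ rate, whose constants depend on how fast products of averaging matrices mix. On a path, mixing takes order $Bm^2$ iterations, whereas flooding one message takes at most $Bm$.

This leaves a basic question. Is the quadratic cost inherent in learning over a changing network with short messages? In this paper we show that it is not.

Our methodology has two components. The first is an *event-triggered exchange*: two devices trade packets only when summaries of the packets' origins differ. Each packet then makes few moves, so the moves need not be perfectly reliable. The second is a *coded tunnel*, which carries an exchange across a region where the summaries vary too slowly to trigger one. If packets can be spread over $V$ devices, network coding gives tunnels through regions of about $NV$ devices, and these spread packets over $NV$ devices. The overhead of this step is a small power of $N$. We repeat it a constant number of times.

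### A. Related Work

**Table I.** Iterations needed to average one scalar per device, omitting logarithmic factors.

| Work | Graphs | Message size | Iterations |
|---|---|---|---|
| [5] | fixed | $O(1)$ words | $m$ |
| [3] | $B$-connected | $O(1)$ words | $Bm^2$ |
| [10] | always connected | $O(1)$ words | $m^2$ |
| [14] | always connected | $\Theta(m)$ bits | $m$ |
| [15] | always connected | $m^\epsilon$ words, small $\epsilon$ | $m^{2-2\epsilon}$ |
| **This paper** | $B$-connected, bounded degree | $m^\epsilon$ words | $Bm^{1+\epsilon}$ |

*1) Consensus-based distributed optimization:* Nedić et al. [3] obtained quadratic averaging time on $B$-connected sequences. Olshevsky and Tsitsiklis [4] proved a quadratic lower bound for smooth memoryless updates and asked how much memory and auxiliary variables can help. Olshevsky [5] achieved linear time on fixed graphs; see also the survey [6].

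On time-varying graphs, the optimal methods of [7] have complexity proportional to the Laplacian condition number, which is $\Theta(m^2)$ on paths. The lower bounds of [7], [8] rest on slow flooding, so they do not exceed order $m$ per aggregation. Acceleration has also been studied for slowly varying graphs [9]. We place no limit on the rate of change.

*2) Information dissemination in dynamic networks:* Kuhn, Lynch and Oshman [10] compute any function of the inputs in $O(m^2)$ rounds by all-to-all dissemination. Token forwarding needs nearly quadratic time against an adversary that sees the messages [11]. Natural forwarding rules need superlinear time even against an oblivious adversary [12].

Random linear network coding [13] takes linear time with headers of $m$ bits [14]. Haeupler and Karger [15] obtain a speedup quadratic in the message size, which gives nearly linear time at about $\sqrt m$ bits. These coding results allow adaptive adversaries, which we do not.

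We borrow several tools:

- local balancing of packets, from Awerbuch and Leighton [16];
- handshake counters, from the randomized coordinated attack protocol of Varghese and Lynch [17];
- the projection analysis of network coding, from Haeupler [14];
- the record-counting argument behind Cohen's least-element lists [19];
- point queries from incoherent vectors [20], and the spanner of Baswana and Sen [21].

Ghaffari, Kuhn and Su [18] built a routing hierarchy of similar spirit for fixed graphs.

### B. Outline and Summary of Contributions

- We develop a hierarchy of event-triggered exchanges and coded tunnels (Sec. II).
- We show that each stage carries a large flow across every relevant cut (Proposition 1) and supports the next stage (Proposition 2).
- We obtain all-to-all dissemination, and hence exact averaging, in almost linear time (Theorem 1).
- We deduce a learning rate with almost optimal dependence on $m$ and $B$ (Theorem 2).

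### C. Notations

The device set is $\mathcal M=\{1,\dots,m\}$. For a matrix $Q$, we write $Q(S,S')=\sum_{i\in S,j\in S'}Q(i,j)$. The symbol $\lambda$ denotes a factor $m^{o(1)}$ that may change from line to line. A quantity is *negligible* if it is $m^{-\omega(1)}$, and "w.h.p." means with negligible failure probability. Implicit constants may depend on $\epsilon$. All proofs are in the Appendices.

## II. Methodology and Algorithm

### A. Device and Learning Model

Device $i$ has a local loss $F_i:\mathbb R^n\to\mathbb R$, and the goal is to minimize $F=\frac1m\sum_iF_i$. We reduce this to *dissemination*: each device starts with a token of $d$ bits, and every device must learn all $m$ tokens.

### B. Network Model and Event-Triggering

In iteration $k$, each device may send one message to each of its neighbors in an undirected graph $\mathcal G^{(k)}$. Devices know $m$, $B$, $\Delta$, their own index and the iteration number. They use private random bits.

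Fix an integer $\nu\ge4$. Let $r=2^{\lceil\sqrt{\log_2m}\rceil}$, let $\rho$ be the largest power of $r$ not exceeding $m^{1/\nu^3}$, and put
$$s=\rho^\nu,\qquad N=s^\nu=m^{1/\nu-o(1)}.$$
Every fixed positive power of $\rho$ exceeds every $\lambda$ for large $m$.

The method has *stages* $V=1,N,N^2,\dots$, ending with the first $V$ such that $N^2V>m$. There are at most $\nu$ stages, and they run concurrently. Stage $V=N^j$ has time unit $\Lambda=\Lambda_0s^{17j}$, where $\Lambda_0\in[2B\Delta,4B\Delta)$ is a power of two. Slots and scheduling intervals have lengths that are powers of two, and they start at multiples of their length.

Each stage has a collection of exchange families, defined next. For each $v\in\{1,r,r^2,\dots,V\}$ and each interval of length $v\Lambda$, it also has a *$v$-spreader*. This is a procedure meant to take a packet to any given device with probability at most $1/v$. The $1$-spreader does nothing.

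**Exchange families.** A family divides time into slots. Each slot has symmetric weights $\omega_{ab}\ge0$, together with weights $\omega^-_{ab}\le\omega_{ab}\le\omega^+_{ab}$ such that
$$\sum_b\omega^+_{ab}\le\tfrac12,\qquad \omega^\pm_{ab}=(1\pm O(1/p))\,\omega_{ab}\pm\text{negligible}.\tag{1}$$
The parameter $p=m^{o(1)}$ is chosen in Appendix A. The *physical family* has slots of one iteration, and all three weights equal $1/(2\Delta)$ on the edges of $\mathcal G^{(k)}$. It is the only family of stage $1$.

**Runs.** In a *run*, each device keeps a main register and one register for each family in use. There are $K=O(\sqrt{\log m})$ registers per device. A packet enters a uniformly random register of its device and is taken out when the run ends. A *transport* is a sequence of runs, possibly separated by idle time. Spreaders are transports.

Each register has a *label* in $\mathbb R^m_{\ge0}$, prepared by a preceding $v$-spreader as follows. For a parameter $R$, each device $c$ independently becomes a *hub* with probability $\beta=\min\{1,R/v\}$. A hub starts with the $c$-th basis vector divided by $\beta$, and other devices start with zero. These vectors pass through the spreader by the same linear rule as expected packet counts. Each device copies its resulting vector into its registers, and the labels keep evolving by that rule.

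Labels are stored as linear sketches. Fix unit vectors $e_1,\dots,e_m$ of dimension $O(N^{18}\log m)$ with $|\langle e_c,e_{c'}\rangle|\le N^{-9}$ for $c\ne c'$; normalized random sign vectors have this property. A vector $z$ is stored as $\sum_cz_ce_c$, and its coordinate $c$ is estimated by the inner product with $e_c$.

Let $\|z\|_*$ be the sum of the $N^8$ largest absolute coordinates of $z$. Two registers with estimated labels $\hat u,\hat u'$ *trigger* if
$$\|\hat u-\hat u'\|_*>\theta .$$

There are four types of events.

**Event 1: Local averaging.** At the start of an iteration, the *free* registers of a device are its main register and the registers of families whose slot begins now. If any two of them trigger, the device averages all free labels and redistributes their packets uniformly among the free registers.

**Event 2: Exchange.** Next, for each family whose slot begins, every packet in that family's register draws a uniform mark in $[0,1]$. Device $a$ reserves disjoint sets of marks, of measure $\omega^+_{ab}$ for each partner $b$. If the registers of $a$ and $b$ trigger, the packets reserved for $b$ leave $a$. Those whose marks lie in a subset of measure $\omega^-_{ab}$ reach $b$'s register by the end of the slot, and the others are lost. If the registers do not trigger, these packets stay.

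**Event 3: Broadcast.** Stage $V$ divides time into *steps* of $\lambda V\Lambda$ iterations. A message broadcast at the start of a step first passes through a $V$-spreader. It then passes through a *cut run* of $8V\Lambda$ iterations. This run uses all families of the stage, with labels prepared by that spreader using $R=N^5$.

Then, for $v=V,V/r,\dots,r$ in turn, each copy of the message is replaced by $r$ copies. The resulting $rV/v$ copies are assigned, $r$ at a time, to the next $V/v$ intervals of length $v\Lambda$. Each passes through the $v$-spreader of its interval. The devices holding the final $V$ copies *hear* the message.

To build stage $NV$, keep the families and spreaders of stage $V$, and let $\Lambda'=s^{17}\Lambda$. For $V\le v<NV$, define the $rv$-spreader as the sequence
$$v\text{-spreader},\quad v\text{-spreader},\quad\text{growth run},\quad v\text{-spreader},\tag{2}$$
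placed in four consecutive intervals of length $v\Lambda'$.

The *growth run* takes its labels from the second spreader, with $R=r^7$. It uses the families of stage $V$ and its own tunnel families, which are added to stage $NV$. Let $x_0$ be the smallest number of the form $V\rho^j$ that is at least $\rho v$. The run consists of $s^5$ *blocks* of $s^{11}x_0/V$ steps, which fit into $v\Lambda'$ iterations.

For each hub $c$, a device whose main register has estimated label $\hat u$ has *level*
$$\ell=\min\{1,\max\{0,\,4r^3v\beta\hat u_c-1\}\}.\tag{3}$$
The devices of positive level form the *cell* of $c$.

**Event 4: Tunnel.** A growth run has one tunnel family for each power of $\rho$ between $s^8$ and $s^{11}x_0/V$. That power is the slot length in steps. A slot is divided into $s\rho^3$ equal *windows*. In every slot, Algorithm 1 is executed separately for each hub. It uses
$$\gamma_0=0,\qquad\gamma_q=e^{-\log^2m}(1+1/p)^q\quad(q\ge1),$$
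a load parameter $N^4\le D\le\lambda N^4$ fixed in Appendix H, and a field $\mathbb F$ of size $e^{\Theta(\log^2m)}$.

> **Algorithm 1: one tunnel slot for one hub.**
>
> The *participants* are the members of the cell at the start of the slot. Each participant $a$ sets all counters $q_{ab}$ to $0$. It *picks* each other index independently with probability $\min\{1,N/V\}$. At all times it reserves marks of measure $\gamma_{q_{ab}}$ for $b$, extending the reservation as the counter grows.
>
> In each window:
>
> 1. Each participant creates *source packets*. One is a greeting with its index, its level at the start of the slot, and the sketches in its registers for this family. For each $b$ with $q_{ab}\ge1$, it adds a note containing the greeting, $q_{ab}$, and copies of the reserved packets. The note is padded to $\lceil r^2(1+D\gamma_{q_{ab}})\rceil$ source packets.
> 2. Each source packet gets a uniformly random color among $DV$ colors.
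> 3. In each step, a device selects the colors of its own source packets. If it is currently in the cell, it also selects each color independently with probability $1/V$. For each selected color, it broadcasts a uniformly random $\mathbb F$-linear combination of what it knows of that color in this window, with its nonzero coefficients.
> 4. At the end of the window, $a$ considers each participant $b$ whose initial level differs from its own by at least $\vartheta$. If $a$ decoded a note for itself with counter $q$ from $b$, it raises $q_{ab}$ to at least $q+1$. A greeting counts as $q=0$ if $a$ picked $b$. A raise is *refused* if it would bring $a$'s reservations for this hub above $r^{-11}$.
>
> At the end, $\omega^+_{ab}=\gamma_{q_{ab}}$, $\ \omega_{ab}=\gamma_{\min(q_{ab},q_{ba})}$ and $\omega^-_{ab}=\gamma_{\max(0,q_{ba}-1)}$.

The weights are summed over hubs. We always have $|q_{ab}-q_{ba}|\le1$, and Lemma 1 shows that a device lies in at most $10r^{10}$ cells. Hence (1) holds. Each device has decoded the packets and sketches that Event 2 requires it to adopt.

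**Dissemination.** In each step of the last stage, every device broadcasts its own token. It also draws a uniformly random index and broadcasts that token if it knows it.

### C. Iterate Relations

The *ideal version* of a transport keeps the triggers of the actual execution. It replaces $\omega^\pm$ by $\omega$ and performs each exchange at the start of its slot. It is a product of symmetric stochastic matrices on the registers, so its device-to-device *kernel* is doubly stochastic. We write $u$ for ideal labels. If $P$ is the kernel of the preparing spreader, then initially $u_c(i)=P(c,i)/\beta$ for each hub $c$.

Start one unit of mass at each device. This defines a measure on paths. A path accumulates *length* as follows:

- each move between devices, and each local averaging of its register, adds $1$;
- staying in a register during an exchange adds the total weight of that register's triggered pairs.

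A transport *has length $h$* if the paths longer than $h$ have negligible total mass.

We can now set the thresholds. For a cut run, let $h\ge1$ bound the lengths of the stage's spreaders. For a growth run, let $h$ bound the lengths of the routes taken by copies in Event 3. In both cases,
$$\eta=\log^{-2}m,\qquad\vartheta=\eta/h,\qquad\theta=\vartheta/r^{13}.$$

A *level function* gives each device a value in $[0,1]$ in each iteration, read after Event 1. A pair is *steep* in a slot if its levels at the start of the slot differ by at least $\vartheta$. The *activity* of a time interval is the number of level changes in it, plus the total weight $\omega$ of steep pairs over the slots that start in it.

Call a path *smooth* if it has length at most $h$, never moves along a steep pair, and is never at a device when that device's level changes. Each device always holds mass $1$. Therefore, for a transport of length $h$ within an interval of activity $a$,
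$$\text{non-smooth paths have mass at most }2a+\text{negligible},\tag{4}$$
and the level varies by at most $\eta$ along a smooth path.

Because notes are padded, the weights and triggers of a transport do not depend on the packets it carries. We first analyze the method as if every note were large enough for its contents. Conditionally on the weights and triggers, packets then move independently. Appendix H shows that w.h.p. no note overflows.

## III. Convergence Analysis

### A. Assumptions

**Assumption 1 (Network connectivity).** The sequence $\mathcal G^{(k)}$ is arbitrary but independent of the devices' random choices. Each graph has maximum degree at most $\Delta$. The union of any $B$ consecutive graphs is connected, where $B\le m^{O(1)}$.

**Assumption 2 (Losses and gradients).** The function $F$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. In each iteration, device $i$ can draw an independent unbiased estimate of $\nabla F_i$ with variance at most $\sigma^2$. The devices know these constants and a common starting point with suboptimality at most $F_0$.

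Assumption 2 is used only in Theorem 2. Unlike [1], we assume no bound on gradient diversity or on the time between triggers.

### B. Main Connectivity Result

Call a $v$-spreader *sound* if all entries of its kernel are at most $1/v$. The results below are proved by induction in the order in which the runs were defined. Each assumes that the spreaders constructed before it are sound.

**Proposition 1.** W.h.p., each step of stage $V$ has a doubly stochastic matrix $Q$, an average of kernels of transports of length $m^{o(1)}$, with the following properties.

(a) All entries of $Q$ are at most $1/V$.

(b) $Q(S,S^c)\ge\min\{|S|,|S^c|,V\}/\lambda$ whenever $|S|\le N^2V$.

(c) A message from $i$ is heard by at most $V$ devices. It is heard by $j$ with probability at least $VQ(i,j)/\lambda$ minus a negligible amount. Different messages move independently.

The physical graph guarantees only one edge across each cut. Proposition 1 provides flow $V/\lambda$ across the cut, and it amplifies each message to about $V$ listeners.

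### C. Intermediate Lemmas for Convergence

The first lemma says that event-triggering keeps paths short, so little is lost.

**Lemma 1.** W.h.p. the following hold.

(a) Labels prepared by a $v$-spreader with kernel $P$ satisfy $\|u\|_1\le2$ throughout the run. Initially, for all $i,j$,
$$\Big|\sum_cu_c(i)P(c,j)-\sum_{z\in\mathcal M}P(z,i)P(z,j)\Big|\le\frac{\log m}{v\sqrt R}.$$

(b) Whenever a trigger is tested, $\|\hat u-u\|_*\le\theta/4$.

(c) Every transport has length $m^{o(1)}$. Its actual kernel is entrywise at most its ideal kernel, and at least half of it minus a negligible amount.

(d) In a growth run, each cell has at most $\rho v$ members, and each device lies in at most $10r^{10}$ cells.

The next lemma bounds activity from above.

**Lemma 2.** Copy a function $g:\mathcal M\to[0,1]$ into the registers, and let it evolve under the ideal version of a run. Let $\psi(g)$ be $g$ or $g(1-g)$. Let $\Phi$ be the final value of $K^{-1}\sum\psi(g)$, summed over all registers. Suppose that a level function satisfies the following conditions.

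(i) Registers that do not trigger differ in $g$ by at most $\vartheta/r^5$.

(ii) The main registers of a steep pair differ in $g$ by at least $\vartheta/r^4$.

(iii) A device changes level only at a local averaging, after which its main register has $\psi(g)\ge1/\lambda$.

Then the activity of the run is at most $\lambda\Phi$ plus a negligible amount.

In the other direction, a thin layer between two levels forces activity.

**Lemma 3.** Consider any level function during a cut run of stage $V$. Suppose that at all times some device has level $0$, some device has level $1$, and at most $V/2$ devices have other levels. Then the activity is $\Omega(V/r)$.

For thicker layers we need the tunnels. Fix a hub of a growth run and a window $W$. Let $Q_t$ be the matrix of step $t$, and let $C_t$ be the cell at the start of that step.

An *$(a,b)$-cut* is an increasing sequence of sets $(S_t)_{t\in W}$ that contain $a$ and exclude $b$. Its *cost* relative to a set $Y$ is
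$$\sum_{t\in W}\min\big\{V,\ Q_t(S_t\cap C_t,Y\setminus S_t)+VQ_t(a,Y\setminus S_t)+VQ_t(S_t\cap C_t,b)\big\}.\tag{5}$$
We say that $a$ *reaches $b$ at size $x$* if, for some $Y$ with $|Y|\le x$, every $(a,b)$-cut costs more than $\rho x$. A steep pair of participants is *good at size $x$* in a slot if there are at least $\rho$ windows in which each reaches the other at size $x$.

**Lemma 4.** W.h.p. the following holds for every hub, every tunnel slot and every integer $x\ge V$. If some set of at most $x$ devices contains at least $x^2/s^3$ pairs that are good at size $x$, then Algorithm 1 produces total weight at least $x/s^4$.

The main combinatorial step is that good pairs cannot be avoided.

**Lemma 5.** W.h.p. the following holds for every hub and every block of a growth run. If at least $V/r^4$ devices have level $1$ throughout the block, then the activity of the level function (3) in the block is $\Omega(x_0/s^4)$.

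Comparing Lemmas 2 and 5 closes the induction.

**Proposition 2.** W.h.p., the $rv$-spreader (2) is sound. Hence all spreaders of all stages are sound.

### D. Main Convergence Results

**Theorem 1.** Fix $\epsilon>0$ and let Assumption 1 hold. W.h.p., the method delivers all $m$ tokens of $d$ bits to all devices within
$$O(B\Delta\,m^{1+\epsilon})$$
iterations, using messages of $O(m^\epsilon d)$ bits.

If each iteration allows a sufficiently large constant number of exchanges over $\mathcal G^{(k)}$, depending only on $\epsilon$, then $O(Bm^{1+\epsilon})$ iterations suffice for graphs of arbitrary degree.

**Discussion on Theorem 1.** After dissemination, every device can compute the exact average or any other function of the inputs. On a path whose edges are present once every $B$ iterations, any averaging method needs $\Omega(Bm)$ iterations, even with unbounded messages. For bounded degree, the theorem is therefore optimal up to the factor $m^\epsilon$.

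In the next result we count a real coordinate as one word and disregard its rounding.

**Theorem 2.** Fix $\epsilon>0$, let Assumptions 1 and 2 hold, and let $0<\delta\le F_0/2$. Using messages of $O(n+m^\epsilon)$ words, all devices can compute the same model $\mathbf w$ with $\mathbb E[F(\mathbf w)-\min F]\le\delta$. The expected number of iterations is
$$O\Big(B\Delta\,m^{1+\epsilon}\sqrt\kappa\,\log\frac{F_0}{\delta}+\frac{\sigma^2}{m\mu\delta}\Big).$$
The factor $\Delta$ can be removed as in Theorem 1.

**Discussion on Theorem 2.** When $n\ge m^\epsilon$, a message has the size of a constant number of models. The second term is the centralized statistical rate and does not involve the graphs.

For bounded degree, the first term is within $m^\epsilon$ of the lower bound of Scaman et al. [23] for first-order span methods on a fixed path, slowed by the factor $B$. The time-varying methods of [7] give order $m^2\sqrt\kappa\log(1/\delta)$ on sequences of paths.

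## IV. Conclusion and Future Work

We showed that arbitrary changes of topology cost at most a factor $m^\epsilon$, in time and in message size, relative to the worst fixed network. Event-triggering is essential to the proof, because it limits the number of unreliable moves that each packet makes.

The result is asymptotic. Its constants are very large, its memory use is polynomial in $m$, and we report no experiments. We do not know whether almost linear time is possible with $O(\log m)$-bit messages, or on graphs that react to the devices' random choices. Adapting the method to unequal bandwidths, as in [1], is also open.

## Appendix A: Proof of Lemma 1

**Part (a).** If $\beta=1$, there is no sampling error. Otherwise, $\|u(i)\|_1$ is a sum of independent terms bounded by $1/R$, with mean $1$. The sum $\sum_cu_c(i)P(c,j)$ has independent terms bounded by $1/(vR)$, and its mean is $\sum_zP(z,i)P(z,j)\le1/v$. Bernstein's inequality gives both bounds. Averaging preserves $\|u\|_1\le2$.

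**Parts (b) and (c).** We use induction on time. Suppose that the preparing spreader and the run so far have combined length $h'$. By (1), up to negligible errors:

- an actual move has probability $1-O(1/p)$ times its ideal probability;
- an actual stay, when the triggered weight is $\Sigma$, has probability $1-O(\Sigma/p)$ times its ideal probability.

Neither probability exceeds its ideal value. So the actual kernel lies between $1-O(h'/p)$ times the ideal kernel and the ideal kernel, up to a negligible error. Actual labels are then within $O(h'/p)$ of ideal labels in $\ell_1$. Sketching adds at most $2/N$ in $\|\cdot\|_*$, and rounding to $O(\log^2m)$ bits adds a negligible error. Thus (b) holds if $h'/p=o(\theta)$.

Conversely, suppose that (b) held at all earlier tests. Registers that triggered then had $\|u-u'\|_1\ge\theta/2$. On $\{u\ge0:\|u\|_1\le2\}$, the function $\Psi(u)=\sum_cu_c\ln u_c$ has range $O(\log m)$ and is $\frac12$-strongly convex in $\ell_1$.

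Follow an ideal path backward from any register. Its current label is the mean of its possible earlier labels. Hence $\Psi$ increases in expectation by $\Omega(\theta^2/K)$ across a local averaging. It increases by $\Omega(\theta^2\Sigma)$ across an exchange of triggered weight $\Sigma$, because the stay probability is at least $1/2$.

The expected remaining length from any starting point is therefore at most some $h_0=O(K\theta^{-2}\log m)$. Length increments are at most $1$. By Markov's inequality and the Markov property, the length exceeds $j(2h_0+1)$ with probability at most $2^{-j}$. So the run has length $O(K\theta^{-2}\log^3m)$.

By (2), the length of an $rv$-spreader is at most three times that of a $v$-spreader, plus that of a growth run. There are $O(\sqrt{\log m})$ scales, and $3^{O(\sqrt{\log m})}=m^{o(1)}$. Each of the at most $\nu$ stages introduces only two thresholds, and their reciprocals are polynomial in $r$ and in earlier lengths.

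Thus all lengths and all values of $1/\theta$ have $m^{o(1)}$ bounds that do not depend on $p$. Choose $p=m^{o(1)}$ so that $h'/p=o(\theta)$ for every transport and every threshold.

**Part (d).** For a hub $c$, put $g=v\beta u_c$. Then $K^{-1}\sum g=v$ over all registers. By (b), a member of the cell has $g\ge1/(5r^3)$ in its main register. So the cell has at most $5Kr^3v\le\rho v$ members. Such a register also has $u_c\ge1/(5r^{10})$, which holds for at most $10r^{10}$ hubs. ∎

## Appendix B: Proof of Lemma 2

After Event 1, the free registers of a device differ in $g$ by at most $\vartheta/r^5$. By (ii), the exchanging registers of a steep pair therefore differ by at least $\vartheta/(2r^4)$. By (i), they trigger.

An exchange applies $I-\mathcal L$, where $\mathcal L$ is a weighted Laplacian with $0\preceq\mathcal L\preceq I$. It lowers $\sum g^2$ by at least $g^\top\mathcal Lg$. The total decrease of $\sum g^2$ is at most $K\Phi$, for either choice of $\psi$. Hence the steep pairs have total weight at most $4r^8\vartheta^{-2}K\Phi\le\lambda\Phi$.

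Along a backward path, $g$ is a martingale, so $\psi(g)$ is a nonnegative supermartingale. By the maximal inequality, the paths on which $\psi(g)$ ever reaches $1/\lambda$ have mass at most $\lambda\Phi$.

By (iii), every level change adds one unit of length to mass $1/K$ of these paths. Lemma 1 bounds their length by $m^{o(1)}$, apart from negligible mass. So there are at most $\lambda\Phi$ changes, up to a negligible term. ∎

## Appendix C: Proof of Lemma 3

Fix an iteration $k$ in the first $6V\Lambda$ iterations of the run. We find an interval that starts at $k$, has length at most $2V\Lambda$, and has activity $\Omega(1/(r\Lambda))$ per iteration. Concatenating such intervals proves the lemma.

Let $j_0=\lceil\log_2m\rceil+2$. For $1\le j\le j_0$, let $Y_j$ contain the devices whose level at time $k$ is at distance less than $j/(2j_0)$ from $1/2$.

Suppose that $Y_1$ is empty. Within $B$ iterations, an edge joins a device whose level at time $k$ was below $1/2$ to one whose level was above. Either this pair is steep or one of its levels has changed. The activity is at least $1/(2\Delta)$, which suffices.

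Otherwise, $|Y_{j+1}|\le2|Y_j|$ for some $j<j_0$. Choose a power $v$ of $r$ with $2|Y_{j+1}|\le v<2r|Y_{j+1}|$. Then $v\le V$.

The next $v$-spreader ends within $2v\Lambda$ iterations. It sends at least half of the mass of $Y_j$ outside $Y_{j+1}$. Since $1/(2j_0)>\eta$, each such path is non-smooth or has an endpoint whose level has changed since time $k$. By (4), the activity is $\Omega(|Y_j|)=\Omega(v/r)$. ∎

## Appendix D: Proof of Proposition 1

Let $Q$ be the average of the ideal kernels of the $V$ final copies. Each kernel begins with the kernel $P$ of a $V$-spreader, and the remaining factors are doubly stochastic. This proves (a).

**Part (c).** Let $Z$ count the ideal copies of a message from $i$ that end at $j$. Then $\mathbb EZ=VQ(i,j)$.

Condition on the route of one final copy. Fewer than $v$ other final copies separated from it at scale $v$, and each of them ends at $j$ with probability at most $1/v$. Hence $\mathbb EZ^2\le(1+\log_2m)\mathbb EZ$.

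The actual count $\tilde Z$ arises by deleting copies, and Lemma 1 gives $\mathbb E\tilde Z\ge\mathbb EZ/2$ up to a negligible error. Now use $\Pr(\tilde Z>0)\ge(\mathbb E\tilde Z)^2/\mathbb EZ^2$.

**Part (b).** For a function $f:\mathcal M\to[0,1]$, write $\Phi(f)=\sum_if(i)(1-f(i))$. Doubly stochastic maps do not decrease $\Phi$. Since $Q(S,S^c)=Q(S^c,S)$, we have $2Q(S,S^c)\ge\Phi(\mathbf 1_SQ)$. If $|S|\le V/2$ or $|S^c|\le V/2$, the claim follows from (a).

Otherwise, let $g=\mathbf 1_SP$ evolve through the cut run. Suppose that the final value $\Phi$ of Lemma 2, with $\psi(g)=g(1-g)$, is at most $\zeta V$. We derive a contradiction for a sufficiently small $\zeta=m^{-o(1)}$ with $\zeta\le\theta$.

We first show that the labels determine $g$. At the start of the run, put $S'=\{g>1/2\}$ and $\alpha(z)=P(z,S')$. Then
$$\|\alpha-\mathbf 1_S\|_1=\sum_i\min\{g(i),1-g(i)\}\le2\zeta V.$$
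So $|S'|\le2N^2V$, and $\alpha P$ differs from $g$ by at most $2\zeta$ at every device.

Sum Lemma 1(a) over $j\in S'$, with $R=N^5$. This gives $|\langle\alpha,u\rangle-g|\le3\theta$ at every register, and averaging preserves this bound. Moreover, $0\le\alpha\le1$ and
$$\sum_{\text{hubs }c}\alpha(c)\le2\beta|S'|\le N^8 .$$
Thus $|\langle\alpha,u-u'\rangle|\le\|u-u'\|_*$. Registers that do not trigger therefore differ in $g$ by at most $8\theta$.

Use the level function $\min\{1,\max\{0,3g-1\}\}$, evaluated at main registers. Conditions (i) and (ii) of Lemma 2 hold. A local averaging shrinks neither $g$ nor $1-g$ by more than a factor $K$, which gives (iii). So the activity is at most $\lambda\zeta V$.

Initially, at least $V/3$ devices have level $0$ and at least $V/3$ have level $1$. For small $\zeta$ there are fewer than $V/3$ level changes, so both levels remain occupied. At every time, at most $5K\zeta V\le V/2$ devices have other levels. Lemma 3 now gives activity $\Omega(V/r)$, a contradiction for small $\zeta$.

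Hence $\Phi(\mathbf 1_SQ)\ge\zeta V$, which proves (b). ∎

## Appendix E: Proof of Lemma 4

Fix a hub and a slot. The outcome of this family's slot reaches main registers only after the slot ends. We may therefore condition on the matrices $Q_t$ and on all levels during the slot. The picks, colors, coefficients and message routes of this slot remain independent of that conditioning. Reaching and goodness are now fixed properties.

We use two elementary inequalities. First, let $H$ be the size of a union of independent random sets, each of size at most $V$. The Efron–Stein inequality gives $\operatorname{Var}H\le V\mathbb EH$. Apply $\min\{H,M\}\ge H-H^2/(4M)$ with $M=V+\mathbb EH$, and then use $\min\{H,V\}\ge(V/M)\min\{H,M\}$. This yields
$$\mathbb E\min\{H,V\}\ge\tfrac38\min\{\mathbb EH,V\}.\tag{6}$$
Second, for an adapted sequence $Z_t\in[0,1]$,
$$\Pr\Big(\sum_t\mathbb E[Z_t\mid\text{past}]\ge M,\ \sum_tZ_t\le M/4\Big)\le e^{-M/4}.\tag{7}$$
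This holds because $\exp(\sum_t(\frac12\mathbb E[Z_t\mid\text{past}]-Z_t))$ is a supermartingale.

**Step 1: Reaching implies decoding.** Suppose that a window has at most $\lambda Dx$ source packets and that $a$ reaches $b$ at size $x$, with witness set $Y$. W.h.p. each color has at most $f=\lambda x/V$ source packets. Fix a source packet $\xi$ of $a$.

Fix any set of at most $2f$ steps, and call them idle. Let $S_t$ contain $a$ and the devices reached from $a$ before step $t$ by chains of messages of $\xi$'s color that avoid idle steps. Put
$$Z_t=\min\big\{1,\ |Y\cap(S_{t+1}\setminus S_t)|/V+\mathbf 1[b\in S_{t+1}]\big\}.$$
Device $a$ sends this color in every step. Each other member of $S_t\cap C_t$ sends it independently with probability at least $1/V$. Consider a non-idle step with $b\notin S_t$. By Proposition 1(c) and (6), the conditional mean of $Z_t$ is at least $1/(\lambda V)$ times the summand of (5), up to a negligible error.

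If $b$ is never reached, then $\sum Z_t\le x/V$. But the conditional means then sum to at least $(\rho x/V-2f)/\lambda\ge\sqrt\rho\,x/V$. By (7), this has probability at most $\exp(-\sqrt\rho\,x/(4V))$. There are only $\exp(\lambda x/V)$ choices of idle steps. So w.h.p. $b$ is reached for every such choice.

Now fix a coefficient vector $\phi$ for this color with $\phi_\xi\ne0$. Say that a device *knows* $\phi$ if it holds a combination not orthogonal to $\phi$. Call a step *faulty* if some such device sends a combination orthogonal to $\phi$.

A step is faulty with conditional probability at most $m^{O(1)}/|\mathbb F|$. So more than $2f$ faulty steps occur with probability at most $(m^{O(1)}/|\mathbb F|)^{2f}$. There are at most $|\mathbb F|^f$ vectors $\phi$. Thus w.h.p. each has at most $2f$ faulty steps, and treating these as idle shows that $b$ knows $\phi$.

Every vector orthogonal to $b$'s combinations therefore has $\phi_\xi=0$. Equivalently, $b$ can decode $\xi$.

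**Step 2: The weights grow.** Fix a set of at most $x$ devices containing $x^2/s^3$ good pairs. Any subset $Z$ of at most $x/(2s^3)$ of these devices misses at least half of those pairs. If $V\le N$, all pairs are picked. Otherwise, the probability that no missed pair is picked is at most $\exp(-Nx^2/(2s^3V))$. Since $x\ge V>N$, a union bound shows that w.h.p. no such $Z$ meets all picked good pairs.

If the final total weight is at least $x$, we are done. Otherwise, the reservations total $O(x)$ at all times. W.h.p. each participant has at most $\lambda\rho N^2$ partners, since the cell has at most $x_0\le\rho NV$ members. Every window then has at most
$$\lambda(Dx+x_0\rho N^2)\le\lambda Dx$$
source packets, so Step 1 applies.

Consider a picked good pair whose endpoints never refuse a raise. After the first window in which each decodes the other, the smaller counter grows in every further such window. There are at least $\rho$ such windows, and $\gamma_{\rho-1}>1$. This is impossible.

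So the devices that refuse a raise meet every picked good pair, and there are more than $x/(2s^3)$ of them. Each has reserved at least $r^{-11}/2$, and hence has incident weight at least $r^{-11}/4$. The total weight is at least $x/(16r^{11}s^3)\ge x/s^4$. ∎

## Appendix F: Proof of Lemma 5

Fix the hub and the block. Levels at step $t$ are those at its start. Let $a_t$ be the activity during step $t$, increased by a negligible amount that absorbs the errors below.

A *band* is a subinterval $I$ of $[1/4,3/4]$, and $\mathcal M_t(I)$ is the set of devices with level in $I$. Define
$$\operatorname{out}^I_t(A)=Q_t\big(A\cap\mathcal M_t(I),\,\mathcal M_t(I)\setminus A\big),\qquad\partial^I_t(A)=\operatorname{out}^I_t(A)+\operatorname{out}^I_t(A^c).$$
The boundary $\partial^I_t$ is subadditive under unions, intersections and differences. It does not increase when $I$ shrinks.

A set *spans* $I$ at step $t$ if, for every $l$ with $[l-\eta,l+\eta]\subseteq I$, it contains at least $V/\sqrt\rho$ devices with level within $\eta$ of $l$.

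### Step 1: Four facts about a single step

**(F1)** *Pairs whose levels differ by more than $\eta$ have total $Q_t$-mass $O(a_t)$.*

This follows from (4).

**(F2)** *If $I'$ lies inside $I$, at distance $\Omega(1)$ from its ends, then $\partial^{I'}_t(A)=O(\operatorname{out}^I_t(A)+a_t)$ for every $A$.*

It suffices to treat one transport in the average defining $Q_t$. Let $I''$ be the $2\eta$-neighborhood of $I'$. Give a device of current level $\ell$ the weight $\pi=\exp(-\operatorname{dist}(\ell,I'')/\eta)$.

Start mass $\pi$ at each device and modify the ideal process as follows. Multiply the probability of a move from $i$ to $j$ along a non-steep pair by $\min\{1,\pi_j/\pi_i\}$. Delete mass when it moves along a steep pair, is at a device that changes level, or exceeds length $h$.

By detailed balance, each register holds mass at most $\pi/K$. Across a non-steep pair, $\ln\pi$ changes by at most $\vartheta/\eta=1/h$. A stay with triggered weight $\Sigma$ therefore becomes at most $e^{2\Sigma/h}$ times more likely. So each path has at most $e^4$ times its ideal mass, and the deleted mass is $O(a_t)$.

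Let $E(i,j)$ be the surviving mass from $i$ to $j$, and let $\pi(A)$ be the initial weight of $A$. The row sums of $E$ equal the initial weights, up to the deleted mass. Its column sums are at most the final weights. Hence
$$E(A^c,A)\le\pi(A)+a_t-E(A,A)\le E(A,A^c)+O(a_t).$$
The weight $\pi$ is negligible outside $I$, so $E(A,A^c)\le e^4\operatorname{out}^I_t(A)+O(a_t)$. Smooth paths starting in $\mathcal M_t(I')$ retain their full ideal mass, so $\operatorname{out}^{I'}_t(A^c)\le E(A^c,A)+O(a_t)$. This proves (F2).

**(F3)** *Let $I^-$ and $I^+$ be disjoint sub-bands of $I$. Suppose that $A\subseteq\mathcal M_t(I)$ has at least $V/2$ devices with levels between them, and that $\partial^I_t(A)+a_t\le V/\sqrt\rho$. Then $A$ spans $I^-$ or $I^+$.*

Otherwise, choose points $l^\pm\in I^\pm$ at which spanning fails, and put $A'=A\cap\mathcal M_t([l^-,l^+])$. Mass leaving $A'$ either starts within $\eta$ of $l^\pm$, is counted in (F1), or is counted in $\partial^I_t(A)$. Its total is $O(V/\sqrt\rho)$. Since $V/2\le|A'|\le x_0$, this contradicts Proposition 1(b).

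**(F4)** *Let $X\subseteq\mathcal M_t(I)$. Call $a\in X$ a bridge if some $A\subseteq X$ satisfies*
$$\partial^I_t(A)\le V/s^{3/2},\qquad Q_t(A,a)\ge0.4,\qquad Q_t(a,X\setminus A)\ge0.4.$$
*There are $O(|X|/s^{3/2})$ bridges.*

Start with the trivial partition of $X$. While some bridge exchanges mass at most $0.1$ with other parts, split its own part by the corresponding set $A$. Entries of $Q_t$ are at most $1/V$, so both new parts have at least $0.3V$ devices.

There are thus $O(|X|/V)$ splits, and the final mass between different parts is $O(|X|/s^{3/2})$. At the end, every bridge exchanges mass more than $0.1$ with other parts. This proves (F4).

### Step 2: Strands and the induction

A *strand of size $x$* consists of an interval $J$ of steps, a band $I$ of length $\Omega(1)$, and sets $X_t\subseteq\mathcal M_t(I)$ for $t\in J$, with three properties.

- **(S1)** There are $O(x)$ sojourns in total. A sojourn is a maximal run of consecutive steps that one device spends in $X_t$.
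- **(S2)** $\sum_{t\in J}\min\{V,\partial^I_t(X_t)\}=O(|J|V/s^2)$.
- **(S3)** $X_t$ spans $I$ for $\Omega(|J|)$ steps.

We may assume that the block has activity at most $x_0/s^4$. Then $X_t=\mathcal M_t([1/4,3/4])$ is a strand of size $x_0$ on the block. Indeed, (S1) follows from Lemma 1(d), and the boundary in (S2) is zero. For (S3), apply Proposition 1(b) to the set of devices of level at least $l$. Its outflow is at least $V/\lambda$. By (F1), at all but an $o(1)$ fraction of steps, at least half of this outflow starts within $\eta$ of $l$.

From a strand with parameters $(x,|J|)$ we will pass to smaller strands with parameters
$$(x/\rho,\ |J|/\rho)\qquad\text{or}\qquad(x/s,\ |J|/(s\rho^3)).$$
By (S1) and (S3), every strand has $x=\Omega(V/\sqrt\rho)$. Since $x/V$ is an integer power of $\rho$, this forces $x\ge V$.

As $x_0\le\rho NV$, a chain of strands has at most $\nu^2+1$ passages, of which at most $\nu$ are of the second kind. Consequently,
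$$s^8x\le|J|V\le s^{11}x,\tag{8}$$
and $J$ is always a tunnel slot. Implicit constants may depend on the depth in the chain, which is bounded.

We claim that every such strand has activity $\Omega(|J|V/s^{15})$ in $J$. For the whole block, this is the lemma.

We argue from smaller strands to larger ones. By (8), we may assume that $\sum_{t\in J}a_t\le2x/s^4$. It suffices either to find smaller strands on disjoint intervals covering a constant fraction of $J$, or to apply Lemma 4 on $J$ at a size $\Theta(x)$.

For notation only, rescale $I$ to $[0,20]$. Call $[9,11]$ the *middle* band, $[5,6]$ and $[14,15]$ the *side* bands, and $[2,3]$ and $[17,18]$ the *outer* bands. Put $I_1=[1,19]$.

Divide $J$ into $\rho$ equal parts. By Markov's inequality, a constant fraction of the parts satisfy (S2) and (S3) and contain only $O(x/\rho)$ membership changes and level changes. Suppose that in such a part, at some step, $X_t$ has at most $x/\rho$ devices in the middle band. Then restricting $X$ to the middle band gives a strand of size $x/\rho$ on that part. If this happens in half of these parts, we are done.

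Otherwise, apply Markov's inequality again. A constant fraction of the $s\rho^3$ windows $W$ of $J$ have the following properties:

- at every step, $X_t$ has more than $x/\rho$ devices in the middle band;
- there are $O(x/(s\rho^3))$ membership changes;
- (S2) holds on $W$.

Call these windows *regular*, and fix one of them.

### Step 3: Cuts in a regular window

Let $Y=\bigcup_{t\in J}X_t$, and let $x'=\Theta(x)$ be an integer at least $\max\{x,|Y|\}$. Write $a\to b$ if $a$ reaches $b$ at size $x'$ in $W$. Whenever $a\not\to b$, fix an $(a,b)$-cut of cost at most $\rho x'$ relative to $Y$. By (8), any $s^3$ of these cuts have total cost $O(|W|V/s^2)$.

Let $S_t$ be an intersection or a union of at most $s^3$ of them. Then $\operatorname{out}^I_t(X_t\cap S_t)$ is at most $\partial^I_t(X_t)$ plus the sum of their first terms in (5). Applying (F2) once, to $A_t=X_t\cap S_t$, gives
$$\sum_{t\in W}\min\{V,\partial^{I_1}_t(A_t)\}=O(|W|V/s^2).\tag{9}$$
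By subadditivity, (9) also holds for sets formed from $X_t$ and two such sequences by intersections and differences.

For a device $b\in A_t$, its *leak* is the mass in its row and column of $Q_t$ that lies outside $A_t$ or more than $\eta$ from its level. The leak is zero when $b\notin A_t$. Call $b$ *attached* to $A$ if its average leak over $W$ is at most $1/\log m$.

If (9) holds, then among devices with constant level in $[2,18]$, all but
$$O(V\log m/s^2)=o(x/s)\tag{10}$$
are attached. To see this, note that the steps with $\partial^{I_1}_t(A_t)\ge V$ form an $O(s^{-2})$ fraction of $W$. On the other steps, sum the leaks using (9) and (F1), and apply Markov's inequality.

Call a device *stable* if it lies in $X_t$ throughout $W$, has a constant level in $[2,18]$ throughout $J$, and is attached to $X$. During $W$, the unstable devices account for only $o(x/s)$ sojourns in $X_t\cap\mathcal M_t([2,18])$. A *center* is a stable device in the middle band. There are at least $(1-o(1))x/\rho$ centers.

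Suppose from now on that $W$ carries no strand of size $x/s$. We show that most centers communicate in both directions with many devices in the side bands.

### Step 4: Separating a center from the devices it cannot reach

Fix a center $a$. Let $\mathcal B$ be the set of stable devices $b$ in the side bands with $a\not\to b$, and let $S^b$ be their cuts. We claim that some intersection $S$ of at most $s^3$ of these cuts contains at most $x/s$ members of $\mathcal B$ during the first three quarters of $W$.

Suppose not. Draw $b_1,\dots,b_{s^3}$ independently and uniformly from $\mathcal B$, and define
$$S^{<i}=\bigcap_{j<i}S^{b_j},\qquad A^i=(X\cap S^{<i})\setminus S^{b_i}.$$
Call $i$ *useful* if $b_i$ lies in $S^{<i}_t$ throughout the last quarter and is attached to $X\cap S^{<i}$. The cuts are increasing. By our supposition and (10), each $i$ is therefore useful with conditional probability $\Omega(1/s)$. The expected number of useful indices is $\Omega(s^2)$.

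A device can belong to $A^i$ only if it enters $S^{b_i}$ strictly later than it enters every earlier sampled cut. Here never entering counts as entering at time $\infty$. By symmetry, this has probability at most $1/i$. Thus
$$\mathbb E\sum_i\Big|\bigcup_{t\in W}A^i_t\Big|=O(x\log s).$$
So in some outcome, a useful index $i$ has $|\bigcup_tA^i_t|\le x/s$.

Each device belongs to $S^{<i}\setminus S^{b_i}$ during a single interval of time. Hence $A^i$ has $O(x/s)$ sojourns, also after restriction to a band.

Consider the last quarter of $W$. At all but an $o(1)$ fraction of its steps, the column of $b_i$ has mass $1-o(1)$ on devices of $X_t\cap S^{<i}_t$ near its own level. The last term of (5) shows that, again at all but an $o(1)$ fraction of steps, only $o(1)$ of this mass lies in $S^{b_i}_t$. At the remaining steps, $A^i_t$ has at least $V/2$ devices near the level of $b_i$.

By (9) and (F3), $A^i$ spans one fixed outer band at $\Omega(|W|)$ steps. Its restriction to that band is a strand of size $x/s$. This contradiction proves the claim.

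The same argument applies to the stable side-band devices $b$ with $b\not\to a$. Take complements of their cuts, reverse time, and exchange rows with columns. The middle term of (5) replaces the last one, and (9) already covers unions. We obtain a union $S'$ of at most $s^3$ such cuts that contains all but $x/s$ of these devices during the last three quarters of $W$.

### Step 5: Finding good pairs

For the center $a$, put
$$A_t=(X_t\cap S_t)\setminus S'_t$$
on the middle half of $W$, and $A_t=\emptyset$ elsewhere. This sequence satisfies (9).

Since $a$ is stable, and by the last two terms of (5), the following hold at all but an $o(1)$ fraction of steps:

- the row of $a$ has mass $1-o(1)$ on devices of $X_t\cap S_t$ near its level;
- the column of $a$ has mass $1-o(1)$ on devices of $X_t\setminus S'_t$ near its level;
- $\partial^{I_1}_t(X_t\setminus S'_t)\le V/s^{3/2}$.

Apply (F4) to $X_t\cap\mathcal M_t(I_1)$. All but $O(x/s^{3/2})$ centers are bridges during at most one tenth of $W$. Let $a$ be such a center.

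At a step where the three properties hold and $a$ is not a bridge, its row has mass at most $0.4+o(1)$ in $S'_t$. So at $\Omega(|W|)$ steps, the row has mass at least $1/2$ on devices of $A_t$ near its level. There are then at least $V/2$ such devices. By (F3), $A$ spans one fixed side band at $\Omega(|W|)$ steps.

By Step 4, all but $2x/s$ of the stable side-band devices that ever belong to $A$ satisfy both $a\to b$ and $b\to a$. If fewer than $x/s$ stable side-band devices satisfied both relations, then $A$, restricted to that side band, would be a strand of size $x/s$.

Thus a regular window without such a strand has at least $x/(2\rho)$ centers, each with at least $x/s$ two-way partners. These pairs have constant levels throughout $J$, separated by $\Omega(1)$. They are therefore steep pairs of participants in the slot $J$.

If half of the regular windows carry strands of size $x/s$, the induction hypothesis finishes the proof. Otherwise, the number of incidences between windows and two-way pairs is
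$$\Omega\Big(s\rho^3\cdot\frac x\rho\cdot\frac xs\Big)=\Omega(\rho^2x^2).$$
The set $Y$ has $O(x^2)$ pairs. Those occurring in fewer than $\rho$ windows account for $O(\rho x^2)$ incidences. Every other pair accounts for at most $s\rho^3$.

So $Y$ contains $\Omega(x^2/(s\rho))\ge x'^2/s^3$ good pairs. Lemma 4 gives total weight at least $x/s^4$, all of it on steep pairs. By (8), this is at least $|J|V/s^{15}$. ∎

## Appendix G: Proof of Proposition 2

Write the kernel of (2) as $P_1P_2GP_3$, where $G$ is the kernel of the growth run. Put $M=P_2GP_3$.

Fix a hub $c$. The function $g=v\beta u_c$ starts as $vP_2(c,\cdot)$, so it takes values in $[0,1]$ and has total mass $v$. By Lemma 1(b) and $v\beta\le r^7$, the level function (3) satisfies the conditions of Lemma 2 with $\psi(g)=g$. The activity of the whole growth run is therefore at most $\lambda v$.

The excess $K^{-1}\sum(g-r^{-3})_+$, summed over registers, never increases. Suppose that it ends above $v/r^3$. Then at the start of every block, more than $v/r^3$ devices have a register with $g>r^{-3}$. All registers are free at that moment, so these devices have level $1$.

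Either half of them change level during the block, or Lemma 5 applies. In both cases the block has activity $\Omega(v/s^4)$. The $s^5$ blocks together have activity $\Omega(sv)$, a contradiction.

So the final excess is at most $v/r^3$. Since the entries of $P_3$ are at most $1/v$,
$$M(c,y)\le\frac2{r^3v}\qquad\text{for every hub $c$ and every device }y.$$

The column $M(\cdot,y)$ is a convex combination of columns of $P_2$. Average Lemma 1(a) over $i$ and $j$ with the coefficients of this combination. Also, $\|u\|_1\le2$ gives $\sum_{\text{hubs }c}M(c,y)/\beta\le2$. Therefore
$$\sum_{z\in\mathcal M}M(z,y)^2\le\sum_{\text{hubs }c}\frac{M(c,y)^2}{\beta}+\frac{\log m}{vr^{7/2}}\le\frac4{r^3v}+\frac{\log m}{vr^{7/2}}\le\frac1{r^2v}.$$
Each row of $P_1$ has squared norm at most $1/v$. By Cauchy–Schwarz, every entry of $P_1M$ is at most $1/(rv)$. ∎

## Appendix H: Proof of Theorem 1

There are polynomially many runs, slots and steps, so all the preceding statements hold together w.h.p.

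**Time.** In the last stage, $m<N^2V$. Proposition 1(b) therefore applies to every set. Fix a token, and let $S$ be the set of devices that know it.

If $|S|\le V/2$, half of the row of the token's owner lies outside $S$. The owner's broadcast then informs $V/\lambda$ new devices in expectation.

If $|S|$ and $|S^c|$ are both at least $V/2$, each member of $S$ broadcasts the token with probability at least $1/m$. The expected number of newly informed devices is at least
$$\frac{V}{m\lambda}\,Q(S,S^c)\ge\frac V{N^2\lambda}.$$
By (6) and (7), w.h.p. $|S^c|\le V/2$ after $\lambda N^4$ steps.

From then on, each remaining device $y$ has $Q(S,y)\ge1/2$. It learns the token with probability at least $1/(N^2\lambda)$ per step. So all tokens reach all devices within $\lambda N^4$ steps, w.h.p.

A step lasts $\lambda V\Lambda$ iterations, where $V\le m/N$ and $\Lambda\le4B\Delta s^{17\nu}=4B\Delta N^{17}$. The total time is $O(B\Delta mN^{21})$.

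**Message size.** Choose the load parameters downward, starting from the last stage. Each $D$ is at least $N^4$, and it bounds the expected number of packets per device in the runs that use the corresponding tunnels.

Tunnels with parameter $D$ w.h.p. cause each device to broadcast at most $\lambda D$ messages per step. Indeed, a device is in at most $10r^{10}$ cells, has at most $\lambda\rho N^2$ partners per cell, and reserves total measure at most $1/2$ per family.

A message has at most $r$ copies in any one run, and every route is dominated by a doubly stochastic kernel. So the load grows by a factor $\lambda$ per stage. We may therefore take every $D$ to be at most $\lambda N^4$.

Condition on the weights and triggers of the stage through which a collection of messages is broadcast. These messages are then independent, and each contributes at most $r$ packets to a reservation. By Chernoff's inequality, summed over the at most $\nu$ stages, a reservation of measure $\gamma$ w.h.p. holds at most $r^2(1+D\gamma)$ packets. So no note overflows. Likewise, a physical edge carries at most $\lambda N^4$ packets per iteration.

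A greeting has $\lambda N^{18}$ bits. A color w.h.p. has at most $\lambda\rho N$ source packets, so its coefficient list is shorter than a greeting. Each stage wraps a packet in one more header. Thus packets have at most $d+\lambda N^{18}$ bits, and a physical message, including its sketches, has $O(N^{23}d)$ bits.

Taking $\nu\ge23/\epsilon$ proves the first statement. Messages exceeding the size bound are dropped, which has negligible probability.

**Arbitrary degrees.** In each iteration, apply the clustering of Baswana and Sen [21] with separate random bits. Start with singleton clusters and perform $\nu$ phases. In each phase, a cluster survives with probability $m^{-1/\nu}$, except that none survives the last phase.

A device of a dying cluster that is adjacent to a surviving cluster marks one edge into it and joins it. Otherwise, the device marks one edge into each adjacent cluster and retires. Clusters have radius at most $\nu$, so this takes $O(\nu^2)$ exchanges.

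Clusters are connected by marked edges. For any edge, the first endpoint to retire marks an edge into the other endpoint's cluster. So the marked edges preserve connected components.

W.h.p., every device adjacent to more than $m^{1/\nu}\log^2m$ clusters before the last phase finds a survivor, and at most that many clusters enter the last phase. Each device therefore marks at most $\lambda m^{1/\nu}$ edges.

Each device now arranges those that marked an edge to it along a path starting at itself, and it relays messages between consecutive members. These paths form a virtual graph with the same components and with degree at most $\lambda m^{1/\nu}$. Each physical edge carries $O(1)$ virtual messages. Apply the first statement to the virtual graphs, with $\nu\ge23/\epsilon$. ∎

## Appendix I: Proof of Theorem 2

Split each vector into $\lceil m^{\epsilon/2}\rceil$ blocks, and disseminate the blocks in turn using Theorem 1 with exponent $\epsilon/2$. This takes $T_0=\Theta(B\Delta m^{1+\epsilon})$ iterations, with messages of $O(n+m^\epsilon)$ words.

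Losses can leave a token missing, but they cannot alter one. After each attempt, the devices flood a one-bit failure flag for $Bm$ iterations and repeat the attempt if necessary. Dissemination is then always correct and takes $O(T_0)$ iterations in expectation.

We use the multistage accelerated method of Ghadimi and Lan [22]. For an $L$-smooth, $\mu$-strongly convex function and an unbiased gradient oracle of variance $\bar\sigma^2$, it reaches expected suboptimality $\delta$ with
$$O\big(\sqrt\kappa\log(F_0/\delta)+\bar\sigma^2/(\mu\delta)\big)$$
oracle calls.

Every device runs an identical copy of this method. To answer a call, each device averages $T_0$ local stochastic gradients, and the devices disseminate these averages. Their mean is unbiased for $\nabla F$ and has variance at most $\sigma^2/(mT_0)$. Each call takes $O(T_0)$ iterations in expectation, and multiplying gives the bound. ∎
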